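# A Short Derivation of Bayes Factors Based on Test Statistics and Non-Local Moment Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Datta, Shudde and Johnson gave closed forms and convergence rates for Bayes factors based on $z$, $t$, $\chi^2$ and $F$ statistics under moment priors of arbitrary order. We show that the six closed forms are cases of one power series, summed over the integers or, for one-sided tests, over the multiples of one half. The series follows from two applications of the gamma integral, with no use of the non-central $t$ or $F$ density. One inequality for its coefficients gives all the convergence rates. The derivation also corrects the expression for the two-sided $t$ test.

## 1. Introduction

Bayes factors based on test statistics (BFBOTs; Johnson, 2005) were computed under non-local moment priors (Johnson and Rossell, 2010) of arbitrary order $r$ by Datta, Shudde and Johnson (2025; hereafter D25). First-order priors had been treated by Johnson et al. (2023) and, for normal means, by Pramanik and Johnson (2023). The proof in D25, to which later work refers (Datta, Guha et al., 2025), is the only one we know for general $r$. It consists of five separate integrations, a passage to infinite degrees of freedom, and four asymptotic arguments. It uses fractional absolute moments of the normal law, Kummer's transformation, expansions of the non-central $t$ and $F$ densities, and the confluence of ${}_2F_1$ to ${}_1F_1$.

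This article gives a proof that needs none of these tools. The prior and the denominator of a $t$ or $F$ statistic are both governed by gamma variables, and integrating out either one inserts a Pochhammer symbol into a power series. Allowing half-integer indices brings the one-sided tests into the same calculation. The rates follow by comparing the series with an exponential.

The ingredients are classical. Our first integration is the Poisson–gamma calculation that D25 use for the $\chi^2$ test. Gamma mixtures of non-central $F$ laws are familiar from the theory of the multiple correlation coefficient (Fisher, 1928; Wilks, 1932; Gurland, 1968). Poisson weights at half-integer indices occur in series for the non-central $t$ distribution function (Guenther, 1978; Lenth, 1989). Conditioning on the denominator is the usual way to find the $t$ likelihood ratio at a fixed non-centrality; see Wang (2026, Appendix D.3.2) for a recent instance. Our contribution is to reduce all six tests to one calculation and all the rates to one bound.

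## 2. BFBOTs as a single series

We use the following notation. The degrees of freedom $k,m,\nu$ may be any positive real numbers.

- $G(\alpha,\xi)$ is the gamma distribution with shape $\alpha$ and rate $\xi$.
- $\chi^2_k(\lambda)$ is the mixture of the central $\chi^2_{k+2s}$ distributions in which $s$ is Poisson with mean $\lambda/2$.
- $T_\nu(\lambda)$ is the law of $t=z/\sqrt{2D/\nu}$, for independent $z\sim N(\lambda,1)$ and $D\sim G(\nu/2,1)$.
- $F_{k,m}(\lambda)$ is the law of $f=(h/k)/(2D/m)$, for independent $h\sim\chi^2_k(\lambda)$ and $D\sim G(m/2,1)$.
- $J(\tau^2,r)$ is the normal-moment distribution, with density proportional to $|\lambda|^{2r}e^{-\lambda^2/(2\tau^2)}$. Conditioning on $\lambda>0$ or $\lambda<0$ gives $J^+$ or $J^-$.
- $(\alpha)_s=\Gamma(\alpha+s)/\Gamma(\alpha)$ for real $s\ge0$. Thus $(\alpha)_{s+s'}=(\alpha)_s(\alpha+s)_{s'}$.

Hypergeometric functions enter only as names for the series

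$$
{}_1F_1(a,c;x)=\sum_{s=0}^\infty\frac{(a)_s}{(c)_s}\frac{x^s}{s!},
\qquad
{}_2F_1(a,b,c;x)=\sum_{s=0}^\infty\frac{(a)_s(b)_s}{(c)_s}\frac{x^s}{s!}.
$$

One of $z,t,h,f$ is observed. Under $H_0$, $\lambda=0$. Under $H_1$, the prior on $\lambda$ is $J(\tau^2,r)$ for two-sided $z$ and $t$ tests, $J^\pm(\tau^2,r)$ for one-sided tests, and $G(k/2+r,1/(2\tau^2))$ for $\chi^2$ and $F$ tests. The Bayes factor $BF_{10}=1/BF_{01}$ is the marginal density of the statistic under $H_1$ divided by its density under $H_0$.

Set $k=1$ for $z$ and $t$ tests and $m=\nu$ for $t$ tests, and write

$$
a=r+\frac k2,\qquad b=\frac{k+m}{2},\qquad q=\frac{\tau^2}{1+\tau^2}.
$$

Let $S=\{0,\frac12,1,\frac32,\dots\}$ for one-sided tests and $S=\{0,1,2,\dots\}$ for the other four tests.

**Theorem 1.** *Let $\tau>0$ and $r\ge0$, and define $y$ as in Table 1, with its sign reversed for the prior $J^-$. Then*

$$
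BF_{10}=(1+\tau^2)^{-a}\sum_{s\in S}\frac{(a)_s\,(b)_s}{(1)_s\,(k/2)_s}\,y^{2s},\tag{1}
$$

*where the factor $(b)_s$ is omitted for $z$ and $\chi^2$ tests. Equivalently, $BF_{10}$ is given by Table 1.*

**Table 1.** The six cases of (1).

| Test | $y$ | $(1+\tau^2)^a\,BF_{10}$ |
|---|---|---|
| Two-sided $z$ | $z\sqrt{q/2}$ | ${}_1F_1(a,\frac12;y^2)$ |
| One-sided $z$ | $z\sqrt{q/2}$ | ${}_1F_1(a,\frac12;y^2)+2y\,(a)_{1/2}\;{}_1F_1(a+\frac12,\frac32;y^2)$ |
| Two-sided $t$ | $t\sqrt{q/(\nu+t^2)}$ | ${}_2F_1(a,b,\frac12;y^2)$ |
| One-sided $t$ | $t\sqrt{q/(\nu+t^2)}$ | ${}_2F_1(a,b,\frac12;y^2)+2y\,(a)_{1/2}(b)_{1/2}\;{}_2F_1(a+\frac12,b+\frac12,\frac32;y^2)$ |
| $\chi^2_k$ | $\sqrt{qh/2}$ | ${}_1F_1(a,\frac k2;y^2)$ |
| $F_{k,m}$ | $\sqrt{qkf/(m+kf)}$ | ${}_2F_1(a,b,\frac k2;y^2)$ |

The second theorem describes these Bayes factors as the sample size $n$ grows.

**Theorem 2.** *Fix $r\ge0$ and $k$, and let $\tau^2=\beta n$ with $\beta>0$. For $t$ and $F$ tests, suppose that $m/n\to\delta\in(0,\infty)$.*

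1. *Suppose that the true non-centrality is $\gamma\sqrt n$ for $z$ and $t$ tests, or $\gamma n$ for $\chi^2$ and $F$ tests, where $\gamma\ne0$ has a sign allowed by the prior. Then $BF_{01}=O_p(e^{-cn})$ for some $c>0$.*
2. *Suppose that $H_0$ is true. Then $BF_{10}=O_p(n^{-r-k/2})$.*

Both theorems are proved in the Supplemental Material below. They are the results of D25, with three corrections to the arXiv text.

- The two-sided $t$ formula of D25 has an additional term that is odd in $t$. No such term can occur, because both marginal densities are even. It comes from assigning a nonzero value to their integral $I_2$ of an odd function over the real line.
- The second function in their one-sided $z$ table entry has first parameter $r+\frac12$. The correct value, $r+1$, appears in their supplement.
- Their supplement prints the $F$ rates as $O_p(e^{-n})$ and $O_p(n^{-1-k/2})$. Theorem 2 gives the rates stated in their main text. The constant $c$ cannot be dropped, as the upper bound in (5) below shows for small $\gamma$.

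## 3. Examples

Three known cases serve as checks on (1). For $r=0$ and integer indices, the sum is $e^{y^2}$ or $(1-y^2)^{-b}$. This gives the conjugate-prior Bayes factors of Johnson (2005).

For $r=1$ we have $(a)_s/(k/2)_s=1+2s/k$, and the two sums become

$$
\Big(1+\frac{2y^2}{k}\Big)e^{y^2}
\qquad\text{and}\qquad
\Big(1+\frac{2by^2}{k(1-y^2)}\Big)(1-y^2)^{-b}.
$$

These give the first-order Bayes factors of Johnson et al. (2023).

For the $F$ test with $r=m/2$, put $R^2=kf/(m+kf)$. Then (1) equals $(1-q)^b\,{}_2F_1(b,b,k/2;qR^2)$. This is the ratio of Fisher's (1928) density of the squared multiple correlation coefficient, at population value $q$, to its null density.

## 4. Discussion

Each feature of a test affects one part of (1). The prior supplies $(a)_s$, an estimated variance supplies $(b)_s$, and a directional alternative supplies the half-integer terms.

The series also explains why the order $r$ determines the rate under the null hypothesis. There the sum is bounded in probability, and the decay comes from the factor $(1+\tau^2)^{-r-k/2}$. A sum over integer indices is at least 1, so the order in Theorem 2(2) is exact for the two-sided, $\chi^2$ and $F$ tests.

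## Supplemental Material: proofs of the theorems

### Proof of Theorem 1

If $X\sim G(\alpha,1)$ and $s,x\ge0$, the definition of the gamma function gives

$$
E\big[X^se^{-xX}\big]=(\alpha)_s\,(1+x)^{-\alpha-s}.\tag{2}
$$

We apply (2) term by term, first to the prior and then to the denominator $D$. For a nonnegative statistic all terms are nonnegative, so Tonelli's theorem permits this. The resulting series (1) is finite by the ratio test, since $y^2<1$ whenever $(b)_s$ is present. Reversing the sign of the statistic does not change the absolute values of the terms, so Fubini's theorem covers negative statistics. The prior $J^-$ reduces to $J^+$ by reflection.

**$z$ and $\chi^2$ tests.** Define

$$
(v,\theta)=\big(z/\sqrt2,\ \lambda^2/2\big)
\qquad\text{or}\qquad
(v,\theta)=\big(\sqrt{h/2},\ \lambda/2\big),
$$

respectively. We may compute the Bayes factor from $v$, because Jacobians cancel. The null density of $v$ on its range is $p_0(v)=C|v|^{k-1}e^{-v^2}$ for a constant $C$. Under each prior, $\theta/\tau^2\sim G(a,1)$.

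Given $\theta$, the density of $v$ under $H_1$ is

$$
p_0(v)\sum_{s\in S}\frac{\theta^se^{-\theta}}{(1)_s\,(k/2)_s}\,v^{2s}.\tag{3}
$$

For the $\chi^2$ test this is the defining Poisson mixture, since adding $2s$ degrees of freedom multiplies $p_0(v)$ by $v^{2s}/(k/2)_s$. For the one-sided $z$ test it is the Taylor expansion of the likelihood ratio $e^{\lambda z-\lambda^2/2}=e^{-\theta}e^{2v\sqrt\theta}$. Here we use $(2s)!=4^s(1)_s(\frac12)_s$, which follows by induction from $s=0$ and $s=\frac12$. For the two-sided $z$ test the two signs of $\lambda$ are equally likely given $\theta$, so the odd powers of $v$ cancel.

By (2), $E[\theta^se^{-\theta}]=(1+\tau^2)^{-a}(a)_s\,q^s$. Averaging (3) over the prior therefore gives the marginal density

$$
p_1(v)=p_0(v)\sum_{s\in S}c_sv^{2s},
\qquad
c_s=(1+\tau^2)^{-a}\frac{(a)_s\,q^s}{(1)_s\,(k/2)_s}.\tag{4}
$$

This is (1), with $y=v\sqrt q$.

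**$t$ and $F$ tests.** Put $u=t/\sqrt\nu$ or $u=\sqrt{kf/m}$. In both cases $u=v/\sqrt D$, where $D\sim G(m/2,1)$ is independent of $v$ under either hypothesis. The marginal density of $u$ under $H_i$ is thus $E[\sqrt D\,p_i(u\sqrt D)]$, the expectation being over $D$ with $u$ fixed. Since $\sqrt D\,p_0(u\sqrt D)=C|u|^{k-1}D^{k/2}e^{-u^2D}$, equations (4) and (2) give

$$
BF_{10}
=\sum_{s\in S}c_su^{2s}\,\frac{E[D^{k/2+s}e^{-u^2D}]}{E[D^{k/2}e^{-u^2D}]}
=\sum_{s\in S}c_s\,(b)_s\,\frac{u^{2s}}{(1+u^2)^s}.
$$

This is (1), with $y=u\sqrt{q/(1+u^2)}$.

**The entries of Table 1.** The integer terms of (1) form the first function in each row by definition. For $s=i+\frac12$, use $(\alpha)_{i+1/2}=(\alpha)_{1/2}(\alpha+\frac12)_i$. When $k=1$ the denominator becomes $\frac12\,i!\,(\frac32)_i$, and these terms sum to the second summand in each one-sided row. ∎

### Proof of Theorem 2

*A bound on the series.* Let $B$ be the right side of (1) with the sum restricted to integers, and put $\rho=1+2r/k$. Each ratio $(a+i)/(k/2+i)$ with $i\ge0$ lies in $[1,\rho]$. Hence

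$$
1\le\frac{(a)_s}{(k/2)_s}\le\rho^s,\qquad s=0,1,2,\dots
$$

For $z$ and $\chi^2$ tests, it follows that $(1+\tau^2)^aB$ lies between $e^{y^2}$ and $e^{\rho y^2}$. For $t$ and $F$ tests, the binomial series shows that it is at least $(1-y^2)^{-b}$, and at most $(1-\rho y^2)^{-b}$ if $\rho y^2<1$.

Put $w=y^2$ in the first case and $w=by^2$ in the second. Since $-\log(1-x)$ is at least $x$ on $[0,1)$ and at most $2x$ on $[0,\frac12]$,

$$
e^{w}\le(1+\tau^2)^aB\le e^{2\rho w},\tag{5}
$$

where the upper bound for $t$ and $F$ tests requires $\rho y^2\le\frac12$.

*One-sided tests.* By (1), the Bayes factors for $J^+$ and $J^-$ sum to $2B$ (compare Morey and Wagenmakers, 2014). Both are nonnegative, so $BF_{10}\le2B$. Also $BF_{10}\ge B$ when $y\ge0$. In part 1 this event has probability $\Phi(|\gamma|\sqrt n)\to1$, where $\Phi$ is the standard normal distribution function. For the other tests $BF_{10}=B$. It therefore suffices to prove both rates for $B$.

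*Rates of convergence.* The true value of $\theta$ is $\eta n$, where $\eta>0$ in part 1 and $\eta=0$ in part 2. The variable $v^2$ has mean $k/2+\theta$ and variance $k/2+2\theta$, and $D$ has mean and variance $m/2$. By Chebyshev's inequality, $v^2/n\to\eta$ and $D/n\to\delta/2$ in probability. Now $w$ equals $qv^2$ or $qv^2\,b/(v^2+D)$, and $q\to1$. Thus

$$
w=\{\kappa+o_p(1)\}\,v^2,
$$

with $\kappa=1$ or $\kappa=\delta/(2\eta+\delta)$, respectively.

In part 1, the lower bound in (5) gives

$$
\log B\ge w-a\log(1+\beta n)=\{\kappa\eta+o_p(1)\}\,n.
$$

Hence $1/B=O_p(e^{-cn})$ for every $c\in(0,\kappa\eta)$.

In part 2, the law of $v$ does not depend on $n$, so $w=O_p(1)$. For $t$ and $F$ tests it follows that $y^2=w/b\to0$ in probability. The upper bound in (5) therefore holds with probability tending to one, and $B=O_p(n^{-a})=O_p(n^{-r-k/2})$. ∎
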